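\documentclass[a4paper,11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gX}{\mathcal{X}}

\title{A One-Counter Proof for Streaming Approximate Near Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Danait, Das and Bhore showed that $\gO(n^{1-\eta})$ points of a stream suffice for Approximate Near Neighbor (\textsf{ANN}) search when balls have Poisson occupancy with mean $\Omega(n^\eta)$. Their proof follows the standard analysis of locality-sensitive hashing (\textsc{LSH}), which treats missed near points and excess far points as separate failures.

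We prove their theorem with a single expectation in place of that analysis. The query keeps one counter and fails exactly when the counter reaches the number of tables. We obtain the same asymptotic resource bounds, now on every run, and a smaller failure probability.

We also give a short analysis of their sliding-window sketch for Approximate Kernel Density Estimation (\textsf{A-KDE}). It recovers their bound for each fixed accuracy $\epsilon$, and an example shows that the bound cannot hold uniformly in $\epsilon$.
\end{abstract}

\section{Introduction}

A streaming algorithm with little memory must discard most of its input before it sees any query. Similarity search remains possible if a query has many acceptable answers, because only one of them has to survive. Danait, Das and Bhore~\cite{DDB} turn this observation into a sublinear sketch, and they give a second sketch for density queries.

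\paragraph{Approximate Near Neighbor (\textsf{ANN}):}
The \textsc{LSH} data structure of Indyk and Motwani~\cite{IM,HIM} answers queries in sublinear time but stores every point. Coleman, Baraniuk and Shrivastava~\cite{CBS} reach sublinear memory for a class of stable queries, using compressed sensing. The main theorem of~\cite[Section~3.2]{DDB} covers dense neighborhoods by building \textsc{LSH} tables on a random sample of the stream.

The proofs in~\cite{HIM,DDB} rest on two events: a near point collides with the query in some table, and few far points collide with it in total. One estimates the first by independent repetition and the second by Markov's inequality, checks that together they imply success, and takes a union bound. The short accounts in~\cite[Theorem~2.6]{AIR} and~\cite[Section~3.1]{Chr} make the same two estimates. They bound the expected query time, so a worst-case bound needs a further truncation step.

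\paragraph{Approximate Kernel Density Estimation (\textsf{A-KDE}):}
The \textsc{RACE} sketch~\cite{CS} estimates a kernel sum from the sizes of the query's hash buckets. In~\cite[Section~4]{DDB}, its counters are replaced by exponential histograms~\cite{DGIM} so that old points expire. The analysis there passes through the bias of the approximate counters.

\begin{center}
\emph{Can each of these guarantees be derived from one random variable?}
\end{center}

\subsection{Problem Definitions}

Throughout, $(\gX,D)$ is a metric space and $B(q,r)$ is the closed ball of radius $r$ about $q$. The stream and the query are independent of the random choices of the sketch.

\begin{problem}[Streaming $(c,r)$-\textsf{ANN}]\label{prob:ann}
Fix $r>0$ and $c>1$. Read a stream $P=(x_1,x_2,\dots)$, promised to have at most $n$ points, in one pass. Given a query $q$ for which $B(q,r)$ contains a point of $P$, report a point of $P$ in $B(q,cr)$.
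\end{problem}

\begin{problem}[Sliding-Window \textsf{A-KDE}]\label{prob:kde}
Given a query $q$, estimate within a factor $1\pm\epsilon$ the sum of the kernel values between $q$ and the $N$ most recent points.
\end{problem}

\subsection{Our Contributions}

\subsubsection{Our contributions to \textsf{ANN} (Problem~\ref{prob:ann})}

Theorem~\ref{thm:ann} contains the main theorem of~\cite{DDB}, and its proof uses no earlier result on \textsc{LSH}. We charge the query one unit for each far point it meets \emph{and} one unit for each bucket it finishes, even an empty one. The budget equals the number of tables. Running out of tables is then a special case of running out of budget, so a single geometric series bounds both kinds of failure. This removes the estimate for missing in all tables, the lemma that combines the two events, and the union bound. The price is a constant factor in the number of tables.

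The ingredients are known. Sampling before hashing and the Poisson average come from~\cite{DDB}, and the tables come from~\cite{IM}. Stopping at the first acceptable point is standard~\cite{AIR,Chr}. The geometric waiting time for a collision is used by Christiani, Pagh and Thorup~\cite{CPT} for exact search. Our estimate is Wald's argument~\cite{Wald}, followed by the usual truncation of a Las Vegas algorithm. What we add is the observation that this truncation also fixes the number of tables, and can therefore serve as the entire analysis of the hashing.

\subsubsection{Our contributions to \textsf{A-KDE} (Problem~\ref{prob:kde})}

Theorem~\ref{thm:kde} analyzes the second sketch of~\cite{DDB} by one Chernoff bound on the exact counts, with no bias estimate. It implies the theorem of~\cite[Section~4.2]{DDB} for every fixed $\epsilon$. We do not prove that theorem with a constant independent of $\epsilon$, since Remark~\ref{rem:eps} shows that version to be false.

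\section{Preliminaries}

\subsection{Locality Sensitive Hashing}

\begin{definition}
A distribution $\gH$ on functions with domain $\gX$ is \emph{$(r,cr,p_1,p_2)$-sensitive} if the collision probability $\kappa(x,y)=\Pr_{h\sim\gH}[h(x)=h(y)]$ is at least $p_1$ whenever $D(x,y)\le r$, and at most $p_2$ whenever $D(x,y)\ge cr$.
\end{definition}

We write $g\sim\gH^k$ for a tuple of $k$ independent functions from $\gH$. Thus $\Pr[g(x)=g(y)]=\kappa(x,y)^k$. A \emph{table} for $g$ groups pointers to the stored points into buckets according to their value under $g$. Space is counted as in~\cite{DDB}: only nonempty buckets are kept, a table costs $\gO(1)$ words per pointer, and the points and hash functions themselves are accounted for separately.

\subsection{Exponential Histograms and Concentration}

The following two results are needed only in Section~\ref{sec:kde}.

\begin{theorem}[Exponential histogram~\cite{DGIM}]\label{thm:eh}
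For $0<\gamma<1$ and $N\ge2$, there is a deterministic structure of $\gO(\gamma^{-1}\log^2N)$ bits that reads a stream of bits and at every time reports a value $Y$ with $|Y-X|\le\gamma X$, where $X$ is the number of ones among the last $N$ bits.
\end{theorem}

\begin{theorem}[Chernoff bound, {\cite[Theorem~1.1]{DP}}]\label{thm:chernoff}
If $Z$ is a sum of independent $[0,1]$-valued random variables and $0<\gamma<1$, then $\Pr[\,|Z-\E Z|>\gamma\,\E Z\,]\le 2\exp(-\gamma^2\,\E Z/3)$.
\end{theorem}

\section{Streaming $(c,r)$-Approximate Near Neighbor}

Let $\gH$ be $(r,cr,p_1,p_2)$-sensitive with $p_1,p_2\in(0,1)$, and let $\rho=\log(1/p_1)/\log(1/p_2)$. Fix $0<\eta<1$, and write $p=n^{-\eta}$ and $\nu=pn=n^{1-\eta}$.

\subsection{The Algorithm}

Algorithm~\ref{alg:ann} uses the parameters
\[
s=\lceil\nu\rceil,\qquad k=\lceil\log_{1/p_2}\nu\rceil,\qquad L=\lceil 6/p_1^k\rceil .
\]
The choice of $k$ gives
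\begin{equation}\label{eq:par}
p_2^k\le 1/\nu\qquad\text{and}\qquad p_1^k\ge p_1\nu^{-\rho}.
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Streaming \textsf{ANN} with one counter}\label{alg:ann}
\textit{Preprocessing:}\;
Draw a uniformly random set $I\subseteq\{1,\dots,n\}$ of size $s$\;
Draw $g_1,\dots,g_L\sim\gH^k$, independently of each other and of $I$\;
\ForEach{arriving point $x_t$ with $t\in I$}{
  Store $x_t$ and, for each $j\le L$, add a pointer to it to bucket $g_j(x_t)$ of table $j$\;
}
\BlankLine
\textit{Query processing:}\;
$T\gets0$\;
\For{$j=1$ \KwTo $L$}{
  \ForEach{$y$ in bucket $g_j(q)$ of table $j$, and finally the end marker $y=\bot$}{
    \lIf{$y\ne\bot$ and $D(y,q)\le cr$}{\Return $y$}
    $T\gets T+1$\;
    \lIf{$T=L$}{\Return \texttt{NULL}}
  }
}
\end{algorithm}

Each finished bucket increases $T$ at least once, so the query returns by the end of table $L$. Its answer is a stream point in $B(q,cr)$ unless the final value of $T$ is $L$.

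\subsection{Correctness}

We first bound the expected final value of $T$.

\begin{lemma}\label{lem:counter}
Fix the stored points. Suppose that one of them, $x^*$, lies in $B(q,r)$, and that $f$ of them lie outside $B(q,cr)$. Then the query returns \textup{\texttt{NULL}} with probability at most $(1+fp_2^k)/(Lp_1^k)$.
\end{lemma}

\begin{proof}
Let $R_j$ be the event that $g_i(x^*)\ne g_i(q)$ for all $i<j$. Let $F_j$ be the number of stored points outside $B(q,cr)$ that collide with $q$ under $g_j$. The query never continues past $x^*$, so it opens table $j$ only if $R_j$ holds, and that table adds at most $1+F_j$ to $T$. The event $R_j$ depends only on $g_1,\dots,g_{j-1}$, while $F_j$ depends only on $g_j$, so the two are independent. Hence
\[
L\cdot\Pr[\texttt{NULL}]\;\le\;\E T\;\le\;\sum_{j=1}^{L}\Pr[R_j]\,(1+\E F_j)
\;\le\;\sum_{j\ge1}(1-p_1^k)^{j-1}(1+fp_2^k)\;=\;\frac{1+fp_2^k}{p_1^k}.\qedhere
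\]
\end{proof}

\begin{theorem}\label{thm:ann}
On every stream of at most $n$ points, and for every outcome of its random choices, Algorithm~\ref{alg:ann} meets the following bounds.
\begin{itemize}
\item It keeps at most $\lceil n^{1-\eta}\rceil$ points.
\item A query or an update makes $\gO(n^{(1-\eta)\rho}/p_1)$ distance computations and evaluates
\[
\gO\Big(\frac{n^{(1-\eta)\rho}}{p_1}\,\big\lceil(1-\eta)\log_{1/p_2}n\big\rceil\Big)
\]
functions from $\gH$.
\item It occupies $\gO(n^{(1-\eta)(1+\rho)}/p_1)$ further words. The exponent is below $1$ when $\eta>\rho/(1+\rho)$.
\end{itemize}
If $K$ stream points lie in $B(q,r)$, the query $q$ fails with probability at most $\frac13+\frac23(1-p)^K$. If the stream is random and $K$ is Poisson with mean $m$, the failure probability is at most
\begin{equation}\label{eq:fail}
\frac13+\frac23e^{-mp}\;<\;\frac13+\frac{e^{mp}+e-1}{e^{mp+1}}.
\end{equation}
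\end{theorem}

\begin{proof}
The sketch holds at most $s$ points, the set $I$, and at most $sL$ pointers. An operation computes at most $L$ distances and evaluates at most $kL$ functions from $\gH$. By~\eqref{eq:par} we have $L\le7\nu^\rho/p_1$, which gives the resource bounds.

The set $I$ avoids the $K$ positions of the points in $B(q,r)$ with probability
\[
\binom{n-s}{K}\Big/\binom{n}{K}\;\le\;\Big(1-\frac sn\Big)^K\;\le\;(1-p)^K .
\]
For every other choice of $I$, Lemma~\ref{lem:counter} applies with $f\le s-1\le\nu$, and by~\eqref{eq:par} it bounds the probability of \texttt{NULL} by $2/(Lp_1^k)\le\frac13$. The query therefore succeeds with probability at least $\frac23\big(1-(1-p)^K\big)$, as claimed.

For Poisson $K$, we average this bound over the stream, using
\[
\E(1-p)^K=e^{-m}\sum_{i\ge0}\frac{(m(1-p))^i}{i!}=e^{-mp}.
\]
The inequality in~\eqref{eq:fail} holds because its right side equals $\frac13+e^{-mp}+(1-e^{-mp})/e$.
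\end{proof}

The right side of~\eqref{eq:fail} is the failure bound of~\cite{DDB}. The resource bounds are also theirs; we have only made the rounding of $k$ explicit. Under their hypothesis $m\ge Cn^\eta$, our failure probability is at most $\frac13+\frac23e^{-C}$, which is below $1$ for every $C>0$.

\begin{remark}[The length of a Poisson stream]
A Poisson variable is unbounded, so in the Poisson model the stream cannot have at most $n$ points with certainty. Above, the length bound is a promise: \eqref{eq:fail} bounds the probability that the promise holds and the query fails.

The theorem of~\cite{DDB} also follows if one assumes only $\E|P|\le n$. Keep each point independently with probability $p$, and double $L$. No near point is kept with probability $e^{-mp}$, and $\E f\le\nu$, so averaging Lemma~\ref{lem:counter} gives failure probability at most $e^{-mp}+\frac16$. To make the resource bounds hold on every run, abandon the sketch if more than $6\nu$ points are kept. By Markov's inequality this has probability at most $\frac16$. The total, $\frac13+e^{-mp}$, is again below the right side of~\eqref{eq:fail}.
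\end{remark}

\section{Sliding-Window Approximate Kernel Density Estimation}\label{sec:kde}

Now let the functions in $\gH$ have a range of size $W$, and take the kernel $\kappa^\ell$ for an integer $\ell\ge1$. The quantity to be estimated is $\Phi=\sum_x\kappa(x,q)^\ell$, where $x$ runs over the last $N$ points. We assume $\Phi>0$, since otherwise the estimate below is almost surely $0$. For $0<\epsilon\le1$, put $\epsilon'=\sqrt{1+\epsilon}-1$, and note that $\epsilon'\le\epsilon/2$.

\subsection{The Algorithm}

We use the sketch of~\cite{DDB}. Draw independent $g_1,\dots,g_L\sim\gH^\ell$. Row $i$ has one exponential histogram of accuracy $\epsilon'$ for each of the $W^\ell$ hash values. An arriving point $x$ counts as a one in cell $g_i(x)$ and as a zero in the other cells of the row. A query reads the estimate $Y_i$ from cell $g_i(q)$ of each row and returns the average $\bar Y$.

\subsection{Correctness}

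Let $X_i$ be the exact number of points in the window that collide with $q$ under $g_i$, and let $\bar X$ be the average of the $X_i$. These variables are independent, with mean $\Phi$. Let $M\le N$ be the largest value they can take.

\begin{theorem}\label{thm:kde}
Let $0<\delta<1$. If $L\ge\dfrac{3M}{\epsilon'^2\,\Phi}\ln\dfrac2\delta$, then $|\bar Y-\Phi|\le\epsilon\Phi$ with probability at least $1-\delta$. The histograms occupy $\gO(LW^\ell\epsilon'^{-1}\log^2N)$ bits.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:chernoff}, applied to $\sum_iX_i/M$, gives $|\bar X-\Phi|\le\epsilon'\Phi$ with probability at least $1-\delta$. Theorem~\ref{thm:eh} gives the space bound, and also $|\bar Y-\bar X|\le\epsilon'\bar X$ on every run. When both inequalities hold,
\[
(1-\epsilon)\Phi\le(1-\epsilon')^2\Phi\le\bar Y\le(1+\epsilon')^2\Phi=(1+\epsilon)\Phi.\qedhere
\]
\end{proof}

The number of rows stated in~\cite[Section~4.2]{DDB}, with their $\max\{X_i\}$ read as $M$, is
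\begin{equation}\label{eq:rows}
L=\gO\Big(\frac{M^2}{(1-\epsilon')^2\,\Phi^2}\log\frac2\delta\Big).
\end{equation}
Since $M\ge\Phi$, Theorem~\ref{thm:kde} gives~\eqref{eq:rows} for each fixed $\epsilon$, and even replaces $(M/\Phi)^2$ by $M/\Phi$.

\begin{remark}[The number of rows must depend on $\epsilon$]\label{rem:eps}
Take random hyperplane hashing~\cite{Cha} with $\ell=1$, let $\delta=\frac14$, and fill the window with $N$ copies of a unit vector orthogonal to the unit vector $q$. Each $X_i$ is $0$ or $N$ with equal probability. Thus $M=2\Phi=N$, and the expression in~\eqref{eq:rows} stays bounded as $\epsilon\to0$.

We always have $|\bar Y-\bar X|\le\epsilon N/2$, so an accurate answer forces $|\bar X-N/2|\le\epsilon N$. The $\mathrm{Binomial}(L,\frac12)$ variable $L\bar X/N$ must then lie within $\epsilon L$ of $L/2$. If $L<1/(2\epsilon)$, at most one integer does so, and any single value has probability at most $\frac12<1-\delta$. Hence $L\ge1/(2\epsilon)$ is necessary. The argument in~\cite{DDB} loses this dependence when it applies Hoeffding's inequality with the ranges $[(1-\epsilon')X_i,(1+\epsilon')X_i]$, whose endpoints are random.
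\end{remark}

\section{Conclusion}

Once finished buckets and far points are charged to the same budget, the streaming \textsf{ANN} theorem reduces to one geometric series and the probability that a sample misses a set. The Poisson hypothesis enters only through $\E(1-p)^K$, so any other occupancy law can be substituted. For \textsf{A-KDE}, it is enough to prove concentration of the exact counts, because the error of the histograms is bounded on every run. We leave open the question, raised in~\cite{DDB}, of whether the factor $n^{(1-\eta)\rho}$ in the space bound can be reduced at the same query and update cost.

\end{document}
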